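# Approximate Equilibria Beyond the Potential Method: Weighted Polynomial Congestion Games with Small Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate pure Nash equilibria ($\alpha$-PNE) in weighted congestion games whose costs are polynomials of degree at most $d$ with nonnegative coefficients, and in which no single player can raise the cost of a resource by more than a factor of $1+\delta$. Weights and strategy sets are otherwise arbitrary. A standard potential function gives a $(1+\delta)$-PNE. We show that no approximate potential gives an error below $\Omega(\delta)$, even for quadratic costs and $O(1/\delta)$ players.

Our main result is that much better equilibria exist nevertheless. Every such game with $n\ge2$ players has a $(1+O(d\,\delta^{3/2}\log n))$-PNE. From any starting profile, one is reached in finitely many steps by always performing the move with the largest relative improvement. The proof replaces the potential by a family of local potentials, and uses a contraction argument to find a profile that nearly minimizes its own member of the family.

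Finally, we prove a matching nonexistence result. For every fixed $d\ge2$, all $\delta\le2^{-10}$ and all $n\ge\delta^{-2}$, the best factor that can be guaranteed is
$$1+\Theta\big(\min\{\delta,\ \delta^{3/2}\log n\}\big).$$

## 1 Introduction

In a *weighted congestion game*, players of different sizes choose sets of resources, and the cost of a resource grows with the total weight on it. Cars and trucks sharing a road network are the usual example. Such games may have no pure Nash equilibrium, so one asks for an *$\alpha$-approximate* one ($\alpha$-PNE), at which no player can lower her cost by more than a factor of $\alpha$.

The general existence theorems in this area follow one plan: exhibit a function that decreases along every $\alpha$-improving move, and minimize it. Christodoulou, Gairing, Giannakopoulos, Poças and Waldmann [7] point out that this *potential method* is essentially the only tool available, and suggest that further progress may need a different one. The method has a built-in limit, because it also proves that $\alpha$-improving moves never cycle. Is this limit real? That is, can approximate equilibria be guaranteed, for arbitrary strategy sets, at a precision where improving moves do cycle?

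We answer this question for polynomial games with *small players*, where one player changes the cost of a resource by a factor of at most $1+\delta$. This is the regime of traffic models. For instance, with the standard road latencies $t_e(1+0.15(x/u_e)^4)$, the parameter $\delta$ is of the order of the largest ratio between a vehicle's weight and a road's capacity $u_e$. We determine the true existence threshold up to a constant factor in $\alpha-1$, for fixed degree and $n\ge\delta^{-2}$ players. When $n$ is polynomial in $1/\delta$, the error is polynomially smaller than any approximate potential can certify.

### 1.1 Related Work

Rosenthal [17] introduced the potential method to show that unweighted congestion games have pure equilibria. Weighted games need not have them [10, 12]. Harks and Klimm [14] proved that a class of continuous cost functions guarantees exact equilibria only if it consists of affine functions or of certain exponential ones. Those classes admit potentials, so for exact equilibria the method loses nothing.

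For polynomials of degree $d$, approximate potentials give $\alpha=d!$ [5], $\alpha=d+1$ [8, 13] and $\alpha=d$ [4]. Giannakopoulos and Poças [11] give a common framework for such bounds. In the other direction, [7] constructs games without $\alpha$-PNE for $\alpha=\Omega(\sqrt d/\ln d)$. In our setting the available bound is $1+O(\delta)$, obtained from the integral of Beckmann, McGuire and Winsten [2]. We recall it in Section 2.

Existence results that survive improvement cycles are known under structural restrictions, such as singleton or matroid strategies with player-specific costs [1, 16]. Closest to our work are two papers on large games. Cominetti, Scarsini, Schröder and Stier-Moses [9] show that *mixed* equilibria approach Wardrop equilibria as the weights vanish. Siialov, Suzdaltsev and Zhukov [18] show that, for a *fixed set of resources* and a suitably growing population, a minimizer of the integral is a $(1+o(1))$-PNE. They note that this can coexist with improvement cycles. Our bounds do not depend on the number of resources or strategies, and they cannot be obtained by minimizing the integral (see the end of Section 3).

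The smallness condition is a weighted form of the bounded jump condition of Chien and Sinclair [6]. They also studied the dynamics that we use, in symmetric unweighted games.

### 1.2 Our Results and Techniques

All results concern polynomial costs with nonnegative coefficients. Section 2 defines $\delta$-small games.

In Section 3 we establish the limit of the potential method. For every $\delta\le1$ there is a $\delta$-small quadratic game with $O(1/\delta)$ players in which $(1+\delta/600)$-improving moves cycle (Theorem 1).

In Section 4 we prove the main result (Theorem 2). In every $\delta$-small game of degree $d$ with $n\ge2$ players, the dynamics that always perform the relatively best move reach a $(1+O(d\,\delta^{3/2}\log n))$-PNE. To our knowledge, this is the first guarantee for weighted congestion games with arbitrary strategy sets and arbitrarily many resources that is provably out of reach of approximate potentials. A version with an additive error term holds without the smallness assumption (Corollary 1).

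The idea is as follows, for fixed $d$. A correction of relative size $\delta$ turns the Beckmann integral into a very accurate potential $\Phi_s$ near a given profile $s$. A minimizer of $\Phi_s$, however, need not be near $s$. If we re-centre at that minimizer, the potential changes, and we must show that this process settles. The key fact is that, between two $(1+O(\delta))$-PNE, the players' changes largely cancel: the loads differ by a factor $\sqrt\delta$ less than they could. Re-centring therefore has an effect of order $\delta\cdot\sqrt\delta$, and a switching penalty of that order makes the process contract. Penalties accumulate over the rounds, as in the variational principle of Borwein and Preiss [3]. We arrange that each player effectively pays in only $O(\log n)$ of them.

In Section 5 we show that both the exponent $3/2$ and the logarithm are necessary (Theorem 3, for $\delta\le2^{-10}$ and $n\ge\delta^{-2}$). The games have quadratic costs and weights $1$ and $2$. They exploit the classical fact that the discrete Hilbert transform has bounded norm while its triangular part has logarithmic norm; see Kwapień and Pełczyński [15].

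For fixed $d\ge2$, the potential method is thus off by more than a constant factor exactly when $\log n=o(\delta^{-1/2})$, within this range of parameters. We have not optimized the constants, and we give no bound on the running time of the dynamics.

## 2 Model and Notation

A *weighted congestion game* has a finite set $E$ of resources and $n$ players. Player $i$ has a weight $w_i>0$ and a nonempty set of strategies $S_i\subseteq2^E$. In a profile $s=(s_1,\dots,s_n)$, resource $e$ has load $x_e(s)=\sum_{i:e\in s_i}w_i$, and player $i$ pays $C_i(s)=\sum_{e\in s_i}c_e(x_e(s))$. The game has *degree $d$* if each $c_e$ is a polynomial of degree at most $d$ with nonnegative coefficients. To avoid trivialities, we assume that $d\ge1$, that strategies are nonempty, that every resource occurs in some strategy, and that no $c_e$ is identically zero.

A move of player $i$ from $s$ to $s'=(s_i',s_{-i})$ is *$\alpha$-improving* if $C_i(s)>\alpha\,C_i(s')$. A profile without such moves is an *$\alpha$-PNE*. An *$\alpha$-approximate potential* is any real function on the profiles that strictly decreases along every $\alpha$-improving move. The *greedy dynamics* repeatedly perform a move that maximizes $C_i(s)/C_i(s')$ over all players and strategies, with ties broken arbitrarily.

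Let $\omega_e$ be the largest weight of a player who has $e$ in some strategy. For $\delta\in(0,1]$, the game is *$\delta$-small* if
$$c_e(x+\omega_e)\le(1+\delta)\,c_e(x)\qquad\text{for all }e\in E,\ x\ge0.\tag{1}$$
In particular, all costs are then positive. We drop the index $e$ when discussing one resource.

**Lemma 1.** *In a $\delta$-small game of degree $d$, every resource satisfies, for all $x,y\ge0$,*
$$xc'(x)\le d\,c(x),\qquad xc''(x)\le d\,c'(x),$$
$$\omega c'(x)\le\delta c(x),\qquad c(x+y)\le\exp(\delta y/\omega)\,c(x),\qquad\omega^2c''(x)\le4\delta^2c(x).$$

*Proof.* The first two inequalities hold monomial by monomial. The third follows from (1) and convexity, and integrating it gives the fourth. All Taylor coefficients of $c$ at $x$ are nonnegative, so $c''(x)y^2/2\le c(x+y)$. Taking $y=2\omega/\delta$ gives the last one. ∎

**The Beckmann potential.** Let $F(s)=\sum_e\int_0^{x_e(s)}c_e$. By Taylor's theorem, $\int_{y-w}^yc=wc(y)-\frac{w^2}2c'(\zeta)$ for some $\zeta\in[y-w,y]$. Hence a move of player $i$ from $s$ to $s'$ satisfies
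$$F(s')-F(s)=w_i\big(C_i(s')-C_i(s)\big)-\frac{w_i^2}2\sum_{e\in s_i'\setminus s_i}c_e'(\zeta_e)+\frac{w_i^2}2\sum_{e\in s_i\setminus s_i'}c_e'(\zeta_e),\tag{2}$$
where $\zeta_e$ lies between $x_e(s)$ and $x_e(s')$. In a $\delta$-small game, Lemma 1 then gives
$$F(s')-F(s)\le w_i\big(C_i(s')-(1-\delta/2)\,C_i(s)\big).\tag{3}$$
As $(1-\delta/2)(1+\delta)\ge1$, the function $F$ is a $(1+\delta)$-approximate potential.

## 3 The Cycling Gadget

In this section we show that the error of $F$ is optimal among potentials, up to a constant factor. The building blocks will be used again in Section 5.

**Building blocks.** Put $N=\lceil1/\delta\rceil$ and $\gamma=1/(6N)$. Each player is *light* (weight $1$) or *heavy* (weight $2$). She has two strategies, indexed by a sign $\sigma_i\in\{-1,+1\}$. Define
$$D_i(\sigma)=w_i\big(C_i(+1,\sigma_{-i})-C_i(-1,\sigma_{-i})\big).$$
By switching, player $i$ lowers her cost by $\sigma_iD_i(\sigma)/w_i$.

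A *block* is given by a multiplier $m>0$ and a nonzero vector $u\in\{0,\pm1\}^n$ with $W:=\sum_i|u_i|w_i\le5N$. It consists of two new resources $e^+$ and $e^-$. A player with $u_i\ne0$ uses the one whose superscript is the sign of $u_i\sigma_i$. Both resources have the same cost function, which is either
$$m(3N+x)\quad\text{(a linear block)}\qquad\text{or}\qquad m\big(3N+x-\gamma x(W+1-x)\big)\quad\text{(a quadratic block)}.$$

**Lemma 2.** *These cost functions have nonnegative coefficients and satisfy (1). A block costs each of its players at most $8Nm$, and its contribution to $D_i$ is*
$$m\,\chi_i\,w_iu_i\sum_{j\ne i}w_ju_j\sigma_j,$$
*where $\chi_i=1+\gamma$ if the block is quadratic and $i$ is heavy, and $\chi_i=1$ otherwise.*

*Proof.* We treat a quadratic block with $m=1$; the linear case is simpler. The coefficients are nonnegative because $\gamma(W+1)\le1$. Condition (1) follows from
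$$N\big(c(x+2)-c(x)\big)\le2N+\tfrac23x\le3N+\gamma x^2\le c(x).$$
For $x\le W$ we have $c(x)\le3N+W\le8N$. Finally, let $u_i\neq0$ and $y=u_i\sum_{j\ne i}w_ju_j\sigma_j$. Player $i$ experiences the load $(W+w_i+\sigma_iy)/2$. Since $c$ is quadratic, her two costs differ by $y\,c'((W+w_i)/2)=y(1+\gamma(w_i-1))$. ∎

We also use two shorthands.

- A *link* of strength $J$ between $i$ and $j$ is a linear block on these two players, with multiplier $|J|/(w_iw_j)$ and $u_iu_j=\operatorname{sign}J$. It adds $J\sigma_j$ to $D_i$ and $J\sigma_i$ to $D_j$.
- A *bias* $J$ for player $i$ is a private resource of constant cost $|J|/w_i$, placed in her strategy $\operatorname{sign}J$. It adds $J$ to $D_i$.

Links and biases with $J=0$ are omitted.

**Theorem 1.** *For every $\delta\in(0,1]$ there is a $\delta$-small game of degree $2$, with $2\lceil1/\delta\rceil$ players of weights $1$ and $2$, that has a cycle of $(1+\delta/600)$-improving moves. In particular, it has no $(1+\delta/600)$-approximate potential.*

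*Proof.* Take a group $\mathcal H$ of $N$ heavy players and a group $\mathcal L$ of $N$ light players. Add a quadratic block with $m=1$ and $u\equiv1$. Add a linear block with $m=1+\gamma/2$, where $u=+1$ on $\mathcal H$ and $u=-1$ on $\mathcal L$. By Lemma 2,
$$D_i=(8+6\gamma)\sum_{j\in\mathcal H\setminus\{i\}}\sigma_j+\gamma\sum_{j\in\mathcal L}\sigma_j\quad(i\in\mathcal H),\qquad D_i=\Big(2+\frac\gamma2\Big)\sum_{j\in\mathcal L\setminus\{i\}}\sigma_j-\gamma\sum_{j\in\mathcal H}\sigma_j\quad(i\in\mathcal L).$$
Number each group from $1$ to $N$. Give its $k$-th player the bias that cancels the first term when the first sum equals $2k-1-N$. This is the case when her predecessors play $+1$ and her successors play $-1$. Every cost in the game is at most $8N(2+\gamma/2)+4.5N\le22N$.

Start with all signs equal to $-1$. Switch the heavy players in increasing order, then the light players in increasing order. Then switch the heavy players back in decreasing order, and the light players back in decreasing order. At each move the bias cancels the first term, and $\sigma_iD_i=\gamma N=1/6$. So each move improves its player's cost by a factor of at least $1+1/(264N)>1+\delta/600$. ∎

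The same example limits arguments that use only *global* minimizers. Let $\Phi$ be any function on the profiles of this game, such as $F$. Some move of the cycle does not decrease $\Phi$. Fix all other players at the strategies they hold during that move. The result is a $\delta$-small game in which a global minimizer of $\Phi$ is not a $(1+\delta/600)$-PNE.

## 4 Existence Beyond Potentials

We now prove our main result.

**Theorem 2.** *Consider a $\delta$-small game of degree $d$ with $n$ players, and let*
$$\eta=3000\,d\,\delta^{3/2}\,(4+\log_4n).$$
*The game has a $(1+\min\{\delta,\eta\})$-PNE. The greedy dynamics reach one from every initial profile after finitely many moves.*

If $\eta>\delta$, this follows from (3). For the proof we therefore assume $\eta\le\delta$. Put
$$L=4+\log_4n,\qquad\rho=d\sqrt\delta,\qquad\varepsilon=1500\,\delta\rho.$$
Then $\eta=2\varepsilon L$, and so
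$$\varepsilon L\le\delta/2,\qquad\rho\le10^{-4}.\tag{4}$$

**Rough equilibria.** Call a move *large* if it is $(1+14d\delta)$-improving. Call a profile a *rough equilibrium* if it has no large move. By (3), a large move of player $i$ from $s$ to $s'$ satisfies
$$F(s')-F(s)\le-13d\delta\,w_iC_i(s').\tag{5}$$

For $S\subseteq E$, let $P_s(S)=\sum_{e\in S}c_e(x_e(s))$ be the price of $S$ at the loads of $s$. For every $t_i\in S_i$ we have $P_s(t_i)\le C_i(t_i,s_{-i})\le(1+\delta)P_s(t_i)$. Hence a rough equilibrium $s$ satisfies
$$P_s(s_i)\le(1+\kappa)\,P_s(t_i),\qquad\text{where }\kappa=16d\delta.\tag{6}$$

We compare two profiles in two ways:
$$U(s,t)=\sum_{i:\,s_i\ne t_i}w_iP_s(t_i),\qquad B(s,t)=\sum_eB_e\big(x_e(s),x_e(t)\big),$$
where $B_e(a,b)=(a-b)(c_e(a)-c_e(b))\ge0$. The first measures the change in strategies, and the second the change in loads. The next lemma is a version of the standard monotonicity estimate for Wardrop equilibria (compare [9]).

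**Lemma 3.** *Any two rough equilibria $s,t$ satisfy $B(s,t)\le80\,d\delta\,U(s,t)$.*

*Proof.* Write $B$ and $U$ for the two quantities, and let $M=\{i:s_i\ne t_i\}$. Applying (6) at both profiles,
$$B=\sum_{i\in M}w_i\big(P_s(s_i)-P_s(t_i)+P_t(t_i)-P_t(s_i)\big)\le\kappa U+\kappa\sum_{i\in M}w_iP_t(s_i).$$
Let $p_e\le x_e(s)$ be the weight that the players of $M$ put on $e$ in $s$. By Lemma A.1(i) in the appendix and by (6),
$$\sum_{i\in M}w_iP_t(s_i)=\sum_ep_ec_e(x_e(t))\le3\sum_ep_ec_e(x_e(s))+dB\le3(1+\kappa)U+dB.$$
Thus $(1-16\rho^2)B\le\kappa(4+3\kappa)U$. By (4), this gives $B\le5\kappa U$. ∎

**Local potentials.** Let $\bar x_e=d\omega_e/\sqrt\delta$ and $\theta_e(x)=c_e'(\max\{x,\bar x_e\})$. The *local potential at $s$* is
$$\Phi_s(t)=F(t)+\sum_i\frac{w_i^2}2\sum_{e\in t_i}\theta_e(x_e(s)).$$
For moves out of $s$, its second term nearly cancels the error terms in (2). The cutoff $\bar x_e$ keeps this term stable on almost empty resources.

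The next lemma is the fixed point statement behind the theorem.

**Lemma 4.** *Every nonempty set $X$ of rough equilibria contains a profile $s$ such that*
$$\Phi_s(t)\ge\Phi_s(s)-\varepsilon L\,U(s,t)\qquad\text{for all }t\in X.$$

*Proof.* Let $\tau_j=2^{-j}\tau_0$, where $\tau_0>0$ is so large that $U\le\tau_1^2$ on $X\times X$. For $j\ge1$ and $a\ge0$, define the penalty
$$\varphi_j(a)=\max\Big\{0,\ \min\{a,\tau_j\sqrt a\}-\frac{\tau_j^2}{8n}\Big\}.$$
It is nondecreasing and vanishes at $0$. We need two further properties.

First, $\varphi_j'(a)=1$ if $a<\tau_j^2<8na$, and this holds for at most $1+\log_4(8n)$ indices $j$. If $\tau_j^2<a$, then $\varphi_j'(a)=\tau_j/(2\sqrt a)$, and these values sum to at most $1$. If $\tau_j^2>8na$, the derivative is zero. So $\sum_j\varphi_j'\le L$ almost everywhere, which gives
$$\sum_j|\varphi_j(a)-\varphi_j(a')|\le L\,|a-a'|.\tag{7}$$

Second, suppose that at most $n$ nonnegative numbers $a_i$ have sum $u^2$, where $u>\tau_j/2$. The function $\min\{a,\tau_j\sqrt a\}$ is subadditive, so
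$$\sum_i\varphi_j(a_i)\ge\min\{u^2,\tau_ju\}-\frac{\tau_j^2}8\ge\frac{\tau_ju}4.\tag{8}$$

Now choose any $s^0\in X$. For $k\ge0$, let $s^{k+1}$ be a minimizer over $X$ of
$$\Psi_k(t)=\Phi_{s^k}(t)+\varepsilon\sum_{j=1}^k\ \sum_{i:\,t_i\ne s_i^j}\varphi_j\big(w_iP_{s^k}(t_i)\big).$$
We claim that
$$U(s^{k-1},s^k)\le\tau_k^2\qquad\text{for all }k\ge1.\tag{9}$$
For $k=1$ this holds by the choice of $\tau_0$. Assume it for $k$, and abbreviate
$$r=s^{k-1},\quad s=s^k,\quad t=s^{k+1},\quad\tau=\tau_k,\quad u=\sqrt{U(s,t)},\quad M=\{i:s_i\ne t_i\}.$$
We must show that $u\le\tau/2$.

The term $F$ cancels in $\Psi_k-\Psi_{k-1}$. This difference is therefore a sum over the players of terms that depend only on the player's own strategy. For player $i$ with strategy $S$, the term consists of the new penalty $\varepsilon\varphi_k(w_iP_s(S))$, present if $S\ne s_i$, and of the changes in the correction term and in the old penalties. By (7) and (4), these changes have total absolute value at most $\frac{w_i}2\sum_{e\in S}g_e$, where
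$$g_e=\omega_e\big|\theta_e(x_e(r))-\theta_e(x_e(s))\big|+\delta\,\big|c_e(x_e(r))-c_e(x_e(s))\big|.$$

Since $s$ minimizes $\Psi_{k-1}$ and $t$ minimizes $\Psi_k$, we have $(\Psi_k-\Psi_{k-1})(t)\le(\Psi_k-\Psi_{k-1})(s)$. Players outside $M$ contribute equally to both sides. Hence
$$\varepsilon\sum_{i\in M}\varphi_k\big(w_iP_s(t_i)\big)\le\frac12\sum_ev_eg_e,\qquad\text{where }v_e=\sum_{i\in M}w_i\big(\mathbf 1[e\in s_i]+\mathbf 1[e\in t_i]\big).\tag{10}$$

Here $v_e\le x_e(s)+x_e(t)$, and (6) gives $\sum_ev_ec_e(x_e(s))\le3u^2$. By Lemma 3 and the induction hypothesis,
$$B:=B(r,s)\le80d\delta\tau^2,\qquad B':=B(s,t)\le80d\delta u^2.$$
Apply Lemma A.1(ii) to each resource, with $(a,b,b')=(x_e(r),x_e(s),x_e(t))$, and sum using the Cauchy–Schwarz inequality:
$$\begin{aligned}\frac12\sum_ev_eg_e&\le\frac32\delta\sqrt{2dB\,(9u^2+2dB)}+\sqrt\delta\,\big(B+\sqrt{BB'}\big)\\&\le20\,\delta\rho\tau(3u+\tau)+80\,\delta\rho\tau(\tau+u)=\delta\rho\tau\,(140u+100\tau).\end{aligned}$$
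If $u>\tau/2$, this is less than $340\,\delta\rho\tau u$. But by (8), the left side of (10) is then at least $375\,\delta\rho\tau u$. This contradiction proves (9).

The function $U$ takes finitely many values and is positive on distinct profiles. So (9) implies that $s^{k+1}=s^k=:s$ for some $k$. For any $t\in X$, the penalties of the players with $t_i=s_i$ cancel in $\Psi_k(t)-\Psi_k(s)$. By (7), every other player has a penalty of at most $\varepsilon Lw_iP_s(t_i)$ at $t$, and her penalty at $s$ is nonnegative. Therefore
$$0\le\Psi_k(t)-\Psi_k(s)\le\Phi_s(t)-\Phi_s(s)+\varepsilon L\,U(s,t).\qquad∎$$

Lemma 4 compares $s$ only with rough equilibria, and a single move may leave that set. We therefore follow the dynamics until they return to it.

**Lemma 5.** *Let $s$ and $t$ be rough equilibria. Suppose that $t$ is obtained from $s$ by one $(1+\eta)$-improving move followed by zero or more large moves. Then*
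$$\Phi_s(t)<\Phi_s(s)-\varepsilon L\,U(s,t).$$

*Proof.* Let player $i$ make the first move, from $s$ to $s'$, and put $Q=w_iC_i(s')>0$. By (2) and Lemma A.1(iii),
$$\Phi_s(s')-\Phi_s(s)\le w_i\big((1+4\delta\rho)C_i(s')-(1-4\delta\rho)C_i(s)\big)\le-(\eta-12\delta\rho)\,Q.\tag{11}$$

Let $M'$ be the set of players who make at least one of the later moves. Let $p_e\le x_e(t)$ be the weight they put on $e$ in $t$, and define
$$Y=\sum_ep_ec_e(x_e(s)),\qquad Z=\sum_ep_ec_e(x_e(t)).$$
Then $U(s,t)\le Q+Y$. Lemma A.1(i) and Lemma 3 give $Y\le3Z+dB(s,t)\le3Z+80\rho^2(Q+Y)$. By (4), it follows that
$$Y\le4Z+\rho Q.\tag{12}$$

Order the players of $M'$ by the time of their last move. Just after the last move of player $j$, she, her predecessors and all players outside $M'$ are playing as in $t$. So the weighted costs of the players in $M'$, each taken just after her last move, sum to at least
$$\sum_e\int_{x_e(t)-p_e}^{x_e(t)}c_e\ \ge\sum_{e:\,p_e>0}\frac{p_e}{x_e(t)}\int_0^{x_e(t)}c_e\ \ge\ \frac Z{d+1}.$$
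By (5), $F(t)-F(s')\le-13d\delta Z/(d+1)\le-6\delta Z$. By Lemma A.1(iii), the second term of $\Phi_s$ grows by at most $\delta Y$ from $s'$ to $t$. Combining this with (11), (12) and (4),
$$\Phi_s(t)-\Phi_s(s)+\varepsilon L\,U(s,t)\le-(\eta-\varepsilon L-12\delta\rho)\,Q-6\delta Z+\tfrac32\delta Y\le-(\varepsilon L-14\delta\rho)\,Q<0.\qquad∎$$

*Proof of Theorem 2.* Suppose that a run of the greedy dynamics never reaches a $(1+\eta)$-PNE. Then it is infinite and all its moves are $(1+\eta)$-improving. Every move out of a profile that is not a rough equilibrium is large, and large moves decrease $F$. So the run visits rough equilibria infinitely often.

Let $X$ be the set of rough equilibria that it visits, and let $s\in X$ be given by Lemma 4. Take a visit to $s$, and let $t\in X$ be the profile at the next visit to a rough equilibrium. Lemma 5 applies to $s$ and $t$, and contradicts the choice of $s$. ∎

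For $\eta\le\delta$, the proof applies to any dynamics that perform $(1+\eta)$-improving moves and choose a large move whenever one exists. The theorem also has a consequence for games that are not small, such as games with monomial costs.

**Corollary 1.** *Consider any game of degree $d$ and any $\delta\in(0,1]$. Let $\eta$ be as in Theorem 2, and let $K_i=\max_{S\in S_i}\sum_{e\in S}c_e(2d\omega_e/\delta)$. There is a profile $s$ such that*
$$C_i(s)\le(1+\eta)\,C_i(t_i,s_{-i})+\eta K_i\qquad\text{for all }i\text{ and all }t_i\in S_i.$$

*Proof.* Add the constant $c_e(2d\omega_e/\delta)$ to each $c_e$. With $z=\max\{x,2d\omega/\delta\}$, convexity gives
$$c(x+\omega)-c(x)\le c(z+\omega)-c(z)\le(\exp(\delta/2)-1)\,c(z)\le\delta c(z).$$
So the new costs satisfy (1). Pad each strategy with a private constant resource so that the new cost of player $i$ is exactly $C_i+K_i$, and apply Theorem 2. ∎

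## 5 The Nonexistence Gadget

In this section we show that Theorem 2 is tight for fixed degree.

**Theorem 3.** *Let $\delta\le2^{-10}$ and $n\ge\delta^{-2}$. There is a $\delta$-small game of degree $2$, with $n$ players of weights $1$ and $2$, that has no $\alpha$-PNE for any*
$$\alpha\le1+10^{-6}\min\{\delta,\ \delta^{3/2}\ln n\}.$$

The game has a leader and a sequence of followers. Each follower prefers to copy the leader once her predecessors have done so. When all of them have, the leader prefers to switch. Linear blocks alone cannot produce this behaviour, because their interactions are symmetric. We cancel the unwanted symmetric interactions and keep the asymmetry $\gamma$ of Lemma 2.

**The matrix.** Let $N$ and $\gamma$ be as in Section 3, and let $T=\lfloor\min\{n^{1/4},\exp(\sqrt N-2)\}\rfloor$. For $j,t\in\{1,\dots,T\}$, define
$$h_{jt}=\frac1{T\sin\big(\pi(j-t-\frac12)/T\big)}.$$
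This entry is positive for $t<j$ and negative for $t\ge j$. By Lemma A.2, the columns are orthogonal and have a common squared norm $\nu\le3$. Moreover, the absolute values in every row and every column have the same sum $\Lambda$, where
$$\max\Big\{1,\frac{\ln(T+1)}\pi\Big\}\le\Lambda\le2+\ln T\le\sqrt N.\tag{13}$$
Put $\xi=1/(3\sqrt N)$ and $\mu=\xi\Lambda/8$. Since $N\ge2^{10}$, we have $8\gamma\le\mu\le1/24$.

**The players.** There is a light *leader* $0$, and there are $T$ *stages* of followers. Stage $t$ has $N$ light *relays* $\mathsf r_{t1},\dots,\mathsf r_{tN}$ and $N$ *triples*. A triple consists of a heavy player $\mathsf a$ and two light players $\mathsf b,\mathsf c$. This makes $4NT+1\le8n^{3/4}+1\le n$ players. Each remaining player gets a single strategy, consisting of a private constant resource, and is ignored from now on.

Write $\bar r_t$ for the average sign of the relays of stage $t$, and $\bar a_j$ for the average sign of the heavy players of stage $j$. The *imbalance* of a triple $g$ is $\ell_g=\sigma_{\mathsf a}-(\sigma_{\mathsf b}+\sigma_{\mathsf c})/2$. Let $R_g$ be the total imbalance of the other triples of its stage.

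**The blocks.** For each stage $j$, let $u^j$ equal $+1$ on its heavy players, $-1$ on the light players of its triples, and $0$ elsewhere. Define a random vector $V^j$, supported on the relays, as follows. Independently for each $k\in\{1,\dots,N\}$, select at most one of $\mathsf r_{1k},\dots,\mathsf r_{Tk}$, where $\mathsf r_{tk}$ is selected with probability $|h_{jt}|/\sqrt N$. This is possible by (13). A selected relay $\mathsf r_{tk}$ gets the entry $\operatorname{sign}h_{jt}$, and all other entries are $0$.

For every $j$ and every possible value $v$ of $V^j$, add a quadratic block with vector $u^j-v$ and a linear block with vector $u^j+v$. Both have multiplier $\Pr[V^j=v]$, and both have $W\le5N$. The randomness serves only to define the multipliers.

We compute the contributions of these blocks by Lemma 2. For light players, the terms between triples and relays cancel within each pair of blocks. For heavy players they leave $-2\gamma\,\mathbb E\langle V^j,\sigma\rangle=-\xi\sum_th_{jt}\bar r_t$. So a triple $g$ of stage $j$ receives
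$$\begin{aligned}\mathsf a:&\quad(4+2\gamma)(2R_g-\sigma_{\mathsf b}-\sigma_{\mathsf c})-\xi\textstyle\sum_th_{jt}\bar r_t,\\\mathsf b:&\quad-4R_g-4\sigma_{\mathsf a}+2\sigma_{\mathsf c},\\\mathsf c:&\quad-4R_g-4\sigma_{\mathsf a}+2\sigma_{\mathsf b}.\end{aligned}$$
Two relays with the same second index never share a block. By independence and the orthogonality of the columns, relay $\mathsf r_{tk}$ receives
$$\frac2N\sum_{k'\ne k}\sum_{t'}\sum_jh_{jt}h_{jt'}\,\sigma_{\mathsf r_{t'k'}}=\frac{2\nu}N\sum_{k'\ne k}\sigma_{\mathsf r_{tk'}}.$$

**The links.** For each follower $i$, define
$$\lambda_i=\begin{cases}\xi\sum_{t<j}|h_{jt}|&\text{if $i$ is a heavy player of stage $j$,}\\\xi\sum_{j\le t}|h_{jt}|&\text{if $i$ is a relay of stage $t$,}\\0&\text{otherwise.}\end{cases}$$
Every matrix entry is counted $N$ times, so $\sum_i\lambda_i=NT\xi\Lambda=8NT\mu$. We complete the game by adding:

- in each triple, links $\mathsf{ab}$, $\mathsf{ac}$, $\mathsf{bc}$ of strengths $-16$, $4$, $-22$, a bias $-20$ for $\mathsf a$, and a bias $20$ for $\mathsf c$;
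- a link of strength $-2\nu/N$ between any two relays of the same stage;
- for all $j\le t$, a link of strength $\xi h_{jt}/N$ between each heavy player of stage $j$ and each relay of stage $t$;
- a link of strength $\lambda_i-\mu$ between the leader and each follower $i$.

By Lemma 2 the game is $\delta$-small. Summing all contributions, a triple $g$ of stage $j$ has
$$\begin{aligned}D_{\mathsf a}&=(8+4\gamma)R_g-20(1+\sigma_{\mathsf b})+f_{\mathsf a},\\D_{\mathsf b}&=-4R_g-20(\sigma_{\mathsf a}+\sigma_{\mathsf c})+f_{\mathsf b},\\D_{\mathsf c}&=-4R_g+20(1-\sigma_{\mathsf b})+f_{\mathsf c},\end{aligned}\tag{14}$$
where $f_{\mathsf b}=f_{\mathsf c}=-\mu\sigma_0$ and
$$f_{\mathsf a}=-\mu\sigma_0+\xi\sum_{t<j}|h_{jt}|(\sigma_0-\bar r_t)-2\gamma(\sigma_{\mathsf b}+\sigma_{\mathsf c}).$$
A relay of stage $t$ has
$$D_{\mathsf r}=-\mu\sigma_0+\xi\sum_{j\le t}|h_{jt}|(\sigma_0-\bar a_j).\tag{15}$$

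**Properties of the gadget.** Call a follower $i$ *unhappy* if $\sigma_iD_i\ge\mu/2$.

**Lemma 6.** *If no follower is unhappy, then every follower has sign $\sigma_0$.*

*Proof.* We use induction on the stage $j$. Suppose that all earlier stages agree with the leader. Since $4\gamma\le\mu/2$, every player $i$ in a triple of stage $j$ has $\mu/2\le-\sigma_0f_i\le3\mu/2<1$. We write the state of a triple as $\sigma_{\mathsf a}\sigma_{\mathsf b}\sigma_{\mathsf c}$ and use (14) throughout.

*Step 1: if $\ell_g>0$, then $R_g\le0$.* Suppose instead that $R_g\ge1$. The states of positive imbalance are $({+}{-}{-})$, $({+}{+}{-})$ and $({+}{-}{+})$. In these states $D_{\mathsf a}>7$, $D_{\mathsf c}<-3$ and $D_{\mathsf b}<-43$, respectively, so the named player is unhappy.

It follows that the total imbalance of the stage is at most $2$. Hence $R_g\le4$ for every triple $g$.

*Step 2: no imbalance is negative.* The states of negative imbalance are $({-}{+}{+})$, $({-}{+}{-})$ and $({-}{-}{+})$. As $R_g\le4$, they give $D_{\mathsf a}<-6$, $D_{\mathsf b}>23$ and $D_{\mathsf c}>23$, respectively. Again the named player is unhappy.

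Thus $R_g\ge0$ for all $g$. This also excludes the state $({+}{-}{+})$, where $D_{\mathsf b}<-39$.

*Step 3: no imbalance is positive.* A triple in state $({+}{-}{-})$ or $({+}{+}{-})$ has $R_g=0$ by the previous steps. In the first state $D_i=f_i$ for $i=\mathsf a,\mathsf b$, and in the second $D_i=f_i$ for $i=\mathsf b,\mathsf c$. In both cases the two players have opposite signs, and the one with sign $-\sigma_0$ is unhappy.

So every triple is in state $({-}{-}{-})$ or $({+}{+}{+})$, and all $R_g$ vanish. In the first state $D_{\mathsf a}=f_{\mathsf a}$, and in the second $D_{\mathsf c}=f_{\mathsf c}$. Hence the common sign of each triple is $\sigma_0$. Finally, (15) gives $D_{\mathsf r}=-\mu\sigma_0$ for the relays of stage $j$, so they also have sign $\sigma_0$. ∎

*Proof of Theorem 3.* Fix any profile. We distinguish two cases.

*Case 1: some follower is unhappy.* The blocks defined by the vectors $V^j$ that contain her have total multiplier at most $2$. (For a relay the total is $2\Lambda/\sqrt N$.) Her links have total multiplier at most $39$, and her bias costs at most $20$. By Lemma 2, her cost never exceeds $400N$. Switching saves her at least $\mu/4$, so it improves her cost by a factor of at least $1+\mu/(1600N)$.

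*Case 2: no follower is unhappy.* By Lemma 6, $\sigma_0D_0=\sum_i(\lambda_i-\mu)=4NT\mu$. The leader's cost never exceeds $8N\sum_i|\lambda_i-\mu|\le96N^2T\mu$. So she can improve by a factor of at least $1+1/(24N)$, which is more than in Case 1.

It remains to estimate the first factor. By (13) and the choice of $T$, we have $\Lambda\ge\frac1{4\pi}\min\{\ln n,\delta^{-1/2}\}$. Also $N^{3/2}\le2\delta^{-3/2}$. Therefore
$$\frac\mu{1600N}=\frac\Lambda{38400\,N^{3/2}}>10^{-6}\min\{\delta^{3/2}\ln n,\ \delta\}.\qquad∎$$

Theorems 2 and 3 together determine the threshold.

**Corollary 2.** *Fix $d\ge2$. For $\delta\le2^{-10}$ and $n\ge\delta^{-2}$, the smallest $\alpha$ such that every $n$-player $\delta$-small game of degree $d$ has an $\alpha$-PNE is $1+\Theta(\min\{\delta,\delta^{3/2}\log n\})$. The implied constants depend only on $d$.*

## 6 Discussion and Future Directions

For polynomial games with small players, existence of approximate equilibria and absence of improvement cycles have different thresholds. With fixed degree $d\ge2$ and $n\ge\delta^{-2}$ polynomial in $1/\delta$, the first is $1+\tilde\Theta(\delta^{3/2})$ and the second is $1+\Theta(\delta)$. The greedy dynamics attain the smaller one.

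Our results do not improve the bound $\alpha=d$ for unrestricted games. A first question is whether the two thresholds also differ there, for instance for quadratic costs. A proof would have to avoid the factor $\log n$, which Theorem 3 shows to be necessary in our setting. Within that setting, the right dependence on $d$ remains open.

A second direction is computational. We do not know how fast the greedy dynamics converge, or whether an equilibrium with error $o(\delta)$ can be found in polynomial time in the range where Theorem 2 guarantees one.

## A Technical Lemmas

**Lemma A.1.** *Fix a resource of a $\delta$-small game of degree $d$, use the notation of Section 4, and assume (4). Let $a,b,b'\ge0$, and put $z=\max\{a,b\}$, $B=B_e(a,b)$ and $B'=B_e(b,b')$.*

*(i) If $0\le p\le b$, then $p\,c(a)\le p\,c(z)\le3p\,c(b)+dB$.*

*(ii) If $0\le v\le b+b'$ and $g=\omega|\theta(a)-\theta(b)|+\delta|c(a)-c(b)|$, then*
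$$vg\le3\delta\sqrt{2dB\,\big(3v\,c(b)+2dB\big)}+2\sqrt\delta\,\big(B+\sqrt{BB'}\big).$$

*(iii) If $x,\zeta\ge0$ and $|\zeta-x|\le\omega$, then $\omega\theta(x)\le2\delta c(x)$ and $\omega|c'(\zeta)-\theta(x)|\le8\delta\rho\,c(x)$.*

*Proof.* (i) If $a\le(1+1/d)b$, then $c(z)\le(1+1/d)^dc(b)\le3c(b)$. Otherwise $z=a$ and $p\le b\le d(a-b)$, so $p(c(a)-c(b))\le dB$.

(ii) We may assume $a\ne b$. Write $\Delta=|c(a)-c(b)|$ and $\Delta_1=|c'(a)-c'(b)|$, and note that $|\theta(a)-\theta(b)|\le\Delta_1$. Split $v=p+q$, where $p=\min\{v,2b\}$.

We first bound $pg$. We have $\Delta\le|a-b|c'(z)$ and $\Delta_1\le|a-b|c''(z)$. We also have $z\Delta_1\le d\Delta$, because $z(z^{k-1}-y^{k-1})\le z^k-y^k$ for $0\le y\le z$ and $k\ge1$. With Lemma 1, these give
$$z\Delta^2\le zBc'(z)\le dB\,c(z),\qquad z\omega^2\Delta_1^2\le dB\,\omega^2c''(z)\le4\delta^2dB\,c(z).$$
Hence $\sqrt z\,g\le3\delta\sqrt{dB\,c(z)}$. Since $p\le\sqrt{2zp}$, it follows that $pg\le3\delta\sqrt{2dB\,p\,c(z)}$. Part (i), applied to $p/2$, gives $p\,c(z)\le3v\,c(b)+2dB$. This yields the first term.

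Now suppose $q>0$, so that $q\le b'-b$. The function $\theta$ is constant below $\bar x$. For $x\ge\bar x$, Lemma 1 gives $\omega c''(x)\le\omega d\,c'(x)/x\le\sqrt\delta\,c'(x)$. Therefore $g\le2\sqrt\delta\,\Delta$, and it suffices to show that $(b'-b)\Delta\le B+\sqrt{BB'}$.

If $b'-b\le|a-b|$, the left side is at most $B$. Otherwise $b'>a$, and convexity gives
$$\frac\Delta{|a-b|}\le\frac{c(b')-c(b)}{b'-b}.$$
Multiplying by $(b'-b)^2B$ gives $(b'-b)^2\Delta^2\le BB'$.

(iii) The points $\zeta$ and $\max\{x,\bar x\}$ both lie in $[0,x+\bar x]$ and are at distance at most $\bar x$. By Lemma 1, $c(x+\bar x)\le\exp(\rho)c(x)\le2c(x)$. Thus $\omega\theta(x)\le\delta c(x+\bar x)\le2\delta c(x)$, and
$$\omega|c'(\zeta)-\theta(x)|\le\omega\bar x\,c''(x+\bar x)\le\frac d{\sqrt\delta}\cdot4\delta^2c(x+\bar x)\le8\delta\rho\,c(x).\qquad∎$$

**Lemma A.2.** *For every $T\ge1$, the matrix $(h_{jt})$ of Section 5 has orthogonal columns with a common squared norm $\nu\le3$. The absolute values in each row and each column have the same sum $\Lambda$, and $\max\{1,\frac1\pi\ln(T+1)\}\le\Lambda\le2+\ln T$.*

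*Proof.* Up to order, the absolute values in any row or column are
$$y_k=\frac1{T\sin(\pi(k+\frac12)/T)},\qquad k=0,\dots,T-1.$$
The lower bounds on $\Lambda$ follow from $y_k\ge1/T$ and $y_k\ge1/(\pi(k+1))$. Also $y_k=y_{T-1-k}$, and $y_k\le1/(2k+1)$ whenever $2k+1\le T$. Hence
$$\Lambda\le2\sum_{2k+1\le T}\frac1{2k+1}\le2+\ln T,\qquad\nu\le2\sum_{k\ge0}\frac1{(2k+1)^2}=\frac{\pi^2}4<3.$$

For $t\ne t'$, put $\beta_j=\pi(j-t-\frac12)/T$ and $\psi=\pi(t-t')/T$. Then
$$\sum_jh_{jt}h_{jt'}=\frac1{T^2\sin\psi}\sum_j\big(\cot\beta_j-\cot(\beta_j+\psi)\big)=0,$$
because $\beta_j$ and $\beta_j+\psi$ run through the same values modulo $\pi$. ∎
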